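# Cooperative Coevolution with Polynomially Many Random Collaborators on Problems with Small Hidden Blocks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many random collaborators a cooperative coevolutionary algorithm needs when each of its $M$ populations sees only the rewards of its own genotypes. The existing convergence proof uses exponentially many. Suppose that the reward has a unique optimum and is a sum over unknown disjoint blocks of bounded size, each with values in $\{0,\dots,R\}$. We give an evaluation procedure for which $O(M^{2R-1}\log M)$ collaborators suffice for convergence from uniform populations with high probability. The result is a univariate estimation of distribution algorithm that overcomes bounded deception without mutation or linkage learning. For the task of ranking one binary population against uniformly random collaborators, the exponent $2R-1$ is optimal in the worst case. Procedures that are monotone in the rewards, including the mean and the maximum, can need exponentially many collaborators for that task. We also obtain an approximation scheme for blocks that overlap along a hidden chain.

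**Categories and Subject Descriptors:** F.2 [Theory of Computation]; G.1.6 [Optimization]

**General Terms:** Algorithms, Theory

**Keywords:** Cooperative Coevolution, Estimation of Distribution Algorithms, Credit Assignment, Deception

## 1. INTRODUCTION

We study the cost of global convergence in Cooperative Coevolutionary Algorithms (CCEAs) and univariate Estimation of Distribution Algorithms (EDAs). Vo, Panait and Luke [18] observed that the infinite population model of a CCEA is itself a univariate EDA. They proved that this model reaches a unique optimum with high probability when each genotype is judged by the best of $N$ random collaborations and $N$ is large enough. They also asked how large $N$ should be. Their proof waits for the optimal team to appear by chance, so its $N$ is exponential in the number $M$ of populations.

On arbitrary problems an exponential cost cannot be avoided. Cooperative coevolution, however, is meant for problems made of small interacting parts. For those problems the cost could have three causes: the univariate model, the randomness of the collaborators, or the rule that turns rewards into fitness.

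We show that changing the rule is enough. On sums of bounded-size blocks with bounded integer values and a unique optimum, polynomially many random collaborations reveal which genotype belongs to the optimal team, although none of them is likely to come near that team. This gives a finite-sample algorithm that converges to the optimum. For a single ranking of a binary population against uniform collaborators, we find the exact order of $N$ over all possible rules. We then prove that no subexponential rule for this ranking can be monotone: it must sometimes count a *lower* reward in a genotype's favor. Finally, we extend the method to real-valued blocks with a fixed optimality gap, and to approximate optimization when blocks overlap along a chain.

Sections 2 and 3 review the two families of algorithms. Section 4 presents the new procedure and describes the results. The formal statements and their proofs follow the conclusion, in Section 6.

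## 2. COOPERATIVE COEVOLUTION

A CCEA [15] assigns one population to each component of a solution. A *team* contains one genotype from each of the $M$ populations and receives a joint reward $f$. The classical ways to credit a genotype are the maximum, mean and minimum of the rewards of its teams [20].

The mean favors genotypes that do tolerably well with many partners over those that excel with a few, which is Wiegand's *relative overgeneralization* [19]. The maximum removes this pathology when there are enough collaborators [10, 12, 18]. Archives of informative collaborators reduce the cost in experiments [11]. We know of no earlier guarantee for random collaborators that covers deceptive problems and is polynomial in $M$.

### 2.1 The Infinite Population Model

Population $p$ is a probability vector $x_p$ over at most $n$ genotypes, where $n\ge2$. These vectors together form the *state*. A *trial* of genotype $i$ of population $p$ is the reward of a team that contains $i$, with all other members drawn independently from their populations.

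An *evaluation procedure* receives $N$ independent trials of each genotype of one population and returns fitnesses $u_i$. It sees the rewards, but not the collaborators that produced them.

Tournament selection of size $H\ge2$ then replaces $x_p(i)$ by the probability that $i$ wins a tournament:

$$x_p'(i)=x_p(i)\,\frac{\big(\sum_{j:u_j\le u_i}x_p(j)\big)^H-\big(\sum_{j:u_j<u_i}x_p(j)\big)^H}{\sum_{j:u_j=u_i}x_p(j)}.\tag{1}$$

A genotype wins if it fills the tournament, and it cannot win without entering. Hence

$$x_p(i)^H\le x_p'(i)\le 1-(1-x_p(i))^H\le Hx_p(i).\tag{2}$$

The middle inequality is an equality when $i$ is ranked strictly first.

## 3. UNIVARIATE ESTIMATION OF DISTRIBUTION ALGORITHMS

Univariate EDAs, such as PBIL [1], UMDA [9] and the compact genetic algorithm [6], store one distribution per gene. The Cooperative EDA (CEDA) of [18] updates these distributions by Equation 1. We state it with learning rate one, the case covered by the theorem in [18], and leave the evaluation procedure open.

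**ALGORITHM 1:** *CEDA with a general evaluation procedure*

```
loop
  for each population p do
    Draw N fresh trials of each genotype of p
    Compute the fitnesses of these genotypes from the trials
  for each population p do
    Update x_p by Equation 1
```

The original CEDA takes $u_i$ to be the largest trial of $i$. Its theoretical model uses the expectation of that maximum.

**DEFINITION 1.** A reward is *separable of order $k$* if $f=\sum_I f_I$, where the *blocks* $I$ are disjoint sets of at most $k$ populations and $f_I$ depends only on the populations in $I$. It is *$R$-valued* if each $f_I$ takes values in $\{0,\dots,R\}$, where $R\ge1$. The algorithm is told neither the blocks nor the functions $f_I$.

Concatenated deceptive traps have this form. They are the standard evidence that univariate models do not scale and that linkage must be learned [5], as it is in BOA [13]. Polynomial bounds for univariate EDAs are known on particular multimodal functions, such as Jump [7] and DeceptiveLeadingBlocks [4], but those analyses do not cover this class.

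The class is not hard for algorithms with other resources. A hill climber can wait for $k$ simultaneous mutations. Streeter [17] finds the blocks by comparing chosen binary solutions, using $O(2^kM\log M)$ evaluations. Our question is what selection can achieve from the rewards of random collaborations alone.

## 4. EVALUATION BY RATIOS OF REWARD DISTRIBUTIONS

Fix a state and a population. Let $G_i(z)=\mathbb E\,z^r$, where $r$ is a trial of genotype $i$. If $f$ is separable and $R$-valued, then $G_i=A_iS$. Here $A_i$ is the probability generating polynomial of the population's own block given $i$, and $S$ is that of all other blocks. Therefore

$$\rho_{ij}:=G_i/G_j=A_i/A_j.\tag{3}$$

The rest of the team cancels from this ratio. Moreover, the degree of $A_i$ is the best block reward that $i$ can obtain, so the optimal genotype is the one of highest degree.

The maximum of $N$ trials tries to observe the degree of $G_i$ directly, which takes exponentially many trials. We instead estimate a few Taylor coefficients of $\rho_{ij}$ at $z=1$. The coefficient of order $l$ costs about $M^l$ trials, and the first $2R-1$ orders suffice to identify the genotype of highest degree.

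For a series $F=\sum_lF_l(z-1)^l$, write $|F|_d=\sum_{l\le d}|F_l|$. Given a batch of trials, let $\hat G_i$ be the average of $z^r$ over the trials of $i$, and let $\hat\rho_{ij}=\hat G_i/\hat G_j$.

Fix a parameter $\eta>0$. We say that $i$ *beats* $j$ in the batch if there are polynomials $A$ and $B$, each with nonnegative coefficients summing to one, such that $\deg B<\deg A\le R$, the leading coefficient of $A$ is at least $\eta$, and

$$|A-\hat\rho_{ij}B|_{2R-1}\le\eta^2\,2^{-R-1}.\tag{4}$$

For each value of $\deg A$, this is a linear program with $O(R)$ variables and constraints.

**ALGORITHM 2:** *The ratio test*

```
Split the N = bL trials of each genotype into L batches of size b
for each genotype i do
  u_i <- number of batches in which i beats every other genotype
```

Cancelling an unknown common factor in this way is the cross-relation idea from blind channel identification [22].

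### 4.1 Comparison and Results

**Convergence.** Let $f$ be $R$-valued and separable of order $k$, with a unique optimum. By Theorem 1, CEDA with the ratio test converges to the optimum from uniform populations with probability at least $1-\epsilon$. For fixed $n$, $k$ and $R$ it uses

$$N=O\big(M^{2R-1}\log(M/\epsilon)\big)$$

collaborators, and the optimum takes over within $O(\log\log(M/\epsilon))$ generations. For fixed $n$ and $R$, the value of $N$ remains polynomial when $k=O(\log M)$. It also remains polynomial under the random initialization of [18].

**The exact number of collaborators.** To compare all evaluation procedures, we isolate the decision that each must make in the first generation.

**DEFINITION 2.** A *library* $\mathcal L$ is a finite set of functions from bit strings to nonnegative integers. It must contain the one-bit functions $a$ and $1-a$ and be closed under fixing a bit, with constants counting as functions of no bits.

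In the *ranking task*, $f$ is an unknown sum of members of $\mathcal L$ on disjoint blocks, with $M$ bits in total, and all populations are uniform. A given population has the same bit in every global optimum. We write $N(\mathcal L,M)$ for the least $N$ with which some procedure, knowing $\mathcal L$ and $M$, names that bit with probability at least $3/4$ in every such instance.

A *marked block* is a member of $\mathcal L$ together with a bit whose optimal value is unique. Its *signature* is $A_1/A_0$ under uniform collaborators. Let $d(\mathcal L)$ be the least $d$ such that any two marked blocks with opposite optimal bits have signatures that differ in a Taylor coefficient at $z=1$ of order at most $d$. Theorem 2 shows that

$$N(\mathcal L,M)=\Theta\big(M^{d(\mathcal L)}\big).$$

Among libraries with values in $\{0,\dots,R\}$, the largest exponent is exactly $2R-1$. The following two marked blocks illustrate the case $R=2$.

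| | $A_1$ | $A_0$ | Optimal bit |
|---|---|---|---|
| First block | $(1+6z+z^2)/8$ | $(1+z)/2$ | 1 |
| Second block | $(6+10z)/16$ | $(15+z^2)/16$ | 0 |

In both blocks, bit 1 has a mean advantage of $1/2$ and the two bits have equal variances. The signatures first differ at order three, so a library containing both blocks needs $\Omega(M^3)$ collaborators. The same link between matching moments and sample size is known in mixture estimation [21] and multi-reference alignment [2].

**Monotone procedures.** The classical procedures never penalize a genotype for receiving a higher reward.

**DEFINITION 3.** For a binary population, let $\psi(\mathbf r^0,\mathbf r^1)$ be the probability that bit 0 is ranked strictly first, given the two lists of trials. Otherwise bit 1 is ranked strictly first. The procedure is *monotone* if $\psi$ is nondecreasing in every entry of $\mathbf r^0$ and $\psi(\mathbf r^0,\mathbf r^1)+\psi(\mathbf r^1,\mathbf r^0)=1$. The function $\psi$ may depend on the population and on the history of the run. Given that history, the populations decide independently.

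With ties broken by a fair coin, this covers the maximum, mean, minimum, quantiles, Boltzmann weights and rank sums.

Theorem 3 shows that on a library where $\Theta(M^3)$ collaborators are necessary and sufficient, every monotone procedure needs $e^{\Omega(M)}$. Later generations need not repair the damage. On a problem of order two, with randomly initialized populations and fixed $H$, every monotone procedure with $N\le\exp(M^{1/10})$ fails to converge to the optimum with probability $1-o(1)$. The same holds for the algorithm and the theoretical model of [18].

Our proof uses a quantitative form of an effect studied by Pomatto, Strack and Tamuz [14]: independent noise can turn an advantage in the mean into stochastic dominance. Here the rest of the team supplies the noise.

**Real values and overlapping blocks.** The method does not depend on exact separability.

**DEFINITION 4.** A reward is a *$k$-chain* if, in some hidden order of the populations, $f=\sum_{j=1}^Mf_j$, where $f_j$ takes values in $[0,1]$ and depends only on positions $j,\dots,\min(j+k-1,M)$.

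Up to scaling and the choice of $k$, this includes NK landscapes with adjacent neighborhoods and shuffled genes. For chains we take fitness to be a fixed linear combination of the empirical cumulants of a genotype's trials.

By Theorem 4, for fixed $n$, $k$ and $\zeta>0$, polynomially many trials then yield a team within $\zeta M$ of optimal. They yield the exact optimum on separable problems with block values in $[0,1]$ and optimality gap at least $\zeta$. The construction applies Barvinok's interpolation method [3] to sampled rewards. It rests on an elementary version of the contraction of complex cones [16].

## 5. CONCLUSION

On problems built from small blocks, a univariate model with random collaborators has enough information to find the optimum at polynomial cost. The classical rules for assigning credit fail to use this information. For the ranking task, the optimal cost is $M$ raised to an integer power that can be computed from the possible blocks.

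The results have limits. The exponents are large, so the procedures do not compete with linkage learning in practice. The exact exponent concerns one ranking, and we have not shown it to be optimal over a whole run. The lower bound for whole runs assumes learning rate one and random initial populations.

Several questions remain. Does that lower bound survive a small learning rate? Can archives lower the exponent? Can rewards alone locate near-optimal teams when the interactions form a two-dimensional grid?

## 6. PROOFS

**Notation.** We retain $G_i$, $\hat G_i$, $\rho_{ij}$, $\hat\rho_{ij}$ and $|\cdot|_d$ from Section 4. For real rewards, $z^r$ denotes the series $\sum_l\binom rl(z-1)^l$. Note that $|FF'|_d\le|F|_d|F'|_d$.

When the optimum $(i_1^*,\dots,i_M^*)$ is unique, a state is *$\eta$-good* if $\prod_{p\in I}x_p(i_p^*)\ge\eta$ for every block $I$.

We use Hoeffding's inequality and the following bounded differences estimate [8]. If $Y$ is a function of at most $M$ independent variables, each able to change it by at most $R$, then $\mathbb E\,e^{s(Y-\mathbb EY)}\le e^{s^2MR^2/8}$ for all real $s$.

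**LEMMA 1.** *Suppose that changing one member of a team changes $f$ by at most $R$, where $R\ge1$. Fix a state, a population, an integer $d\ge1$, and $\delta,\epsilon\in(0,1]$. Give each genotype*

$$b\ge\Big(\frac{6nd}{\delta\epsilon}\Big)^2(2500R^2M)^d$$

*trials. Then, with probability at least $1-\epsilon$, we have $|\hat\rho_{ij}-\rho_{ij}|_d\le\delta$ for all $i,j$.*

PROOF. Let $\mu$ be the mean trial of one fixed genotype. Subtracting $\mu$ from all rewards changes none of the ratios, so we do so. A trial $Y$ of any genotype now has $|\mathbb EY|\le R$, and hence

$$\mathbb E\,e^{sY}\le\exp(|s|R+s^2MR^2/8).$$

Put $\tau=1/(50R\sqrt M)$. On series truncated after order $d$, use the submultiplicative norm $\|F\|=\sum_{l\le d}|F_l|\tau^l$. Since $|\binom Yl|\le\binom{|Y|+l-1}{l}$,

$$\|z^Y-1\|\le(1-\tau)^{-|Y|}-1\le e^{2\tau|Y|}-e^{-2\tau|Y|}.$$

Squaring and taking expectations gives

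$$\mathbb E\|z^Y-1\|^2\le\mathbb E\big[e^{4\tau Y}+e^{-4\tau Y}\big]-2\le2e^{0.0808}-2<\tfrac14.$$

Thus $\|G_i-1\|\le1/2$. Also, each weighted coefficient $\tau^l\binom Yl$ with $1\le l\le d$ has variance at most $1/4$, so $\mathbb E\sum_i\|\hat G_i-G_i\|\le nd/(2\sqrt b)$. By Markov's inequality, with probability at least $1-\epsilon$,

$$\sum_i\|\hat G_i-G_i\|\le\frac{nd}{2\epsilon\sqrt b}\le\frac{\delta\tau^d}{12}\le\frac14.$$

On this event the geometric series gives $\|G_j^{-1}\|\le2$ and $\|\hat G_j^{-1}\|\le4$, and so $\|\rho_{ij}\|\le3$. The identity

$$\hat\rho_{ij}-\rho_{ij}=\hat G_j^{-1}\big[(\hat G_i-G_i)-\rho_{ij}(\hat G_j-G_j)\big]$$

now gives $\|\hat\rho_{ij}-\rho_{ij}\|\le\delta\tau^d$. Finally, $|F|_d\le\tau^{-d}\|F\|$. ∎

**LEMMA 2.** *Consider $c$ populations, each with a designated genotype of frequency $1-y_p$. Let $K\ge0$ and $\delta<1$. Suppose that whenever all $y_p\le H^{-K}$, each designated genotype is ranked strictly first with conditional probability at least $1-\delta$. If in a given generation all $y_p\le H^{-(K+2w_0)}$, with $w_0$ a positive integer, then all $y_p\to0$ with conditional probability at least $1-c\delta^{w_0}/(1-\delta)$.*

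PROOF. Call $-\log_Hy_p$ the *depth* of $p$. Call a generation a *win* for $p$ if its designated genotype is ranked strictly first. By Equation 2, a win multiplies the depth by $H\ge2$, and any generation lowers it by at most one.

Divide the future into windows of lengths $w=w_0,w_0+1,\dots$. Suppose all depths are at least $K+2w$ when the window of length $w$ begins. They then stay at least $K+w$ throughout it. A population with a win in the window ends it at depth at least

$$2\big(K+2w-(w-1)\big)\ge K+2(w+1).$$

A given population has no win in the window with conditional probability at most $\delta^w$. Summing over populations and windows proves the claim. ∎

**THEOREM 1.** *Let $f$ be $R$-valued and separable of order $k$, with a unique optimum. Let $H\ge2$ and $\eta,\epsilon\in(0,1/2]$, and put $d=2R-1$,*

$$T=\Big\lceil\log_H\frac{\ln(MH^2/\epsilon)}{\eta}\Big\rceil,\qquad L=\Big\lceil8\ln\frac{M(T+2)}{\epsilon}\Big\rceil,$$

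$$b=\Big\lceil\Big(\frac{48nd\,4^R}{\eta^2}\Big)^2(2500R^2M)^d\Big\rceil.$$

*Run CEDA with the ratio test from an $\eta$-good state. With probability at least $1-\epsilon$, the state after $T$ generations gives the optimal team probability at least $1-\epsilon$, and $x_p(i_p^*)\to1$ for every $p$.*

*The uniform state is $n^{-k}$-good. If the populations are drawn independently and uniformly from their simplices, the state is $(\epsilon/M)^2(4n)^{-k}$-good with probability at least $1-\epsilon$.*

PROOF. *One batch.* Fix an $\eta$-good state and a population with at least two genotypes, and write $*$ for its optimal genotype. The degree $\ell$ of $A_*$ is the maximum of the block, and the leading coefficient of $A_*$ is at least $\eta$. By uniqueness of the optimum, $\deg A_j<\ell$ for $j\ne*$.

Apply Lemma 1 with accuracy $\eta^24^{-R}/2$ and failure probability $1/4$, and suppose that its conclusion holds for the batch. Every probability generating polynomial $B$ of degree at most $R$ has $|B|_d\le B(2)\le2^R$. Hence

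$$|A_*-\hat\rho_{*j}A_j|_d=|(\rho_{*j}-\hat\rho_{*j})A_j|_d\le\eta^22^{-R-1},$$

so $*$ beats every other genotype.

Suppose that some $j$ beats $*$, using polynomials $A$ and $B$. Replacing $\hat\rho_{j*}$ by $A_j/A_*$ in Equation 4 gives $|A-(A_j/A_*)B|_d\le\eta^22^{-R}$. Multiplying by $A_*$ gives

$$|AA_*-BA_j|_d\le\eta^2.\tag{5}$$

Let $D=\deg A+\ell$, so that $2\le D\le2R$. The product $AA_*$ has nonnegative coefficients, and its coefficient of $z^D$ is at least $\eta^2$. Its Taylor coefficient of order $D-1\le d$ at $z=1$ is therefore at least $D\eta^2$. The product $BA_j$ has degree at most $D-2$ and contributes nothing at that order. This contradicts Equation 5.

Thus, in each batch independently with probability at least $3/4$, genotype $*$ scores and no other genotype does. By Hoeffding's inequality, $*$ is ranked strictly first except with probability at most

$$e^{-L/8}\le\delta:=\frac{\epsilon}{M(T+2)}.$$

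*The run.* Correct rankings preserve $\eta$-goodness. So, except with probability $MT\delta$, all rankings in the first $T$ generations are correct. In that case

$$1-x_p(i_p^*)\le(1-\eta)^{H^T}\le\epsilon/(MH^2)\quad\text{for all }p.$$

Define $K$ by $H^{-K}=\epsilon/M$. Any state with all $1-x_p(i_p^*)\le H^{-K}$ gives the optimal team probability at least $1-\epsilon\ge\eta$, and so is $\eta$-good. Lemma 2 with $w_0=1$ now gives convergence, except with a further probability $2M\delta$. The total failure probability is at most $\epsilon$.

*Initialization.* The uniform case is immediate. In the random case, a frequency $x$ satisfies $P(x\le s)\le ns$, so

$$\mathbb E\,x^{-1/2}\le\int_0^\infty\min(1,n/s^2)\,ds=2\sqrt n.$$

By Markov's inequality, a given block violates $\eta$-goodness with probability at most $\eta^{1/2}(2\sqrt n)^k$. This equals $\epsilon/M$ for the stated $\eta$, and there are at most $M$ blocks. ∎

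**LEMMA 3.** *Let $U$ and $V$ be probability generating polynomials such that $(z-1)^d$ divides $U-V$. Put $g=(1+z)/2$. Let $P$ and $P'$ be the distributions with generating polynomials $Ug^m$ and $Vg^m$. Then, as $m\to\infty$,*

$$\sum_s\big(\sqrt{P(s)}-\sqrt{P'(s)}\big)^2=O(m^{-d}).$$

PROOF. After dividing by a common power of $z$, assume that $U(0)+V(0)>0$. Move $\deg(U+V)$ of the factors $g$ into $U$ and $V$, which changes $m$ by a constant. Now $U+V$ has some degree $D$, and all its $D+1$ coefficients are positive. Hence $P+P'\ge c\,\pi$, where $c>0$ does not depend on $m$ and $\pi$ is the binomial distribution with parameters $m+D$ and $1/2$.

The polynomials $(\frac{1-z}2)^lg^{D-l}$, for $0\le l\le D$, form a basis of the polynomials of degree at most $D$. The $l$-th vanishes to order exactly $l$ at $z=1$. So

$$U-V=\sum_{l=d}^Dc_l\Big(\frac{1-z}2\Big)^lg^{D-l}$$

for constants $c_l$.

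Let $w$ be uniform on $\{0,1\}^{m+D}$, let $|w|$ be its number of ones, and let $\chi_J(w)=(-1)^{\sum_{j\in J}w_j}$. The average of $\chi_J(w)$ over all sets $J$ of size $l$ depends only on $|w|$. Call it $K_l(|w|)$. Then

$$\mathbb E\big[K_l(|w|)z^{|w|}\big]=\Big(\frac{1-z}2\Big)^lg^{m+D-l},$$

so $P-P'=\pi\sum_lc_lK_l$. Since the $\chi_J$ are orthonormal, the sum in the lemma is at most

$$\sum_s\frac{(P(s)-P'(s))^2}{P(s)+P'(s)}\le\frac1c\,\mathbb E\Big(\sum_lc_lK_l(|w|)\Big)^2=\frac1c\sum_{l=d}^Dc_l^2\binom{m+D}{l}^{-1}=O(m^{-d}).\qquad∎$$

**THEOREM 2.** *For every library $\mathcal L$ with values in $\{0,\dots,R\}$, we have $1\le d(\mathcal L)\le2R-1$ and*

$$N(\mathcal L,M)=\Theta\big(M^{d(\mathcal L)}\big)\quad\text{as }M\to\infty,$$

*with constants depending on $\mathcal L$. If $\mathcal L$ consists of all such functions of at most $k$ bits, and $k\ge4R$, then $d(\mathcal L)=2R-1$.*

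PROOF. *Range of the exponent.* Both optimal bits occur among the marked blocks, and every signature equals one at $z=1$. So $d(\mathcal L)\ge1$.

Let $(A_1,A_0)$ come from a marked block with optimal bit 1, and $(A_1',A_0')$ from one with optimal bit 0. Their signatures first differ at the order to which $A_1A_0'-A_1'A_0$ vanishes at $z=1$. The first product has some degree $D\le2R$, and the second has degree at most $D-2$. The Taylor coefficient of order $D-1$ of their difference is therefore positive, so $d(\mathcal L)\le2R-1$. Write $d=d(\mathcal L)$.

*Upper bound.* There are finitely many signatures. Choose $\delta\in(0,1]$ smaller than half of every $|\cdot|_d$-distance between signatures with opposite optimal bits. Name the optimal bit of a signature closest to $\hat\rho_{10}$. By Equation 3 and Lemma 1, $O(M^d)$ trials make this correct with probability at least $3/4$.

*Lower bound.* By minimality of $d$, there are marked blocks $h$ and $h'$ as above for which $(z-1)^d$ divides $A_1A_0'-A_1'A_0$. Build two problems on $M$ bits, and let $p$ be the population to be ranked.

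- The first contains $h$ with its marked bit at $p$, and a separate block $h'$ with its marked bit fixed to 0.
- The second contains $h'$ with its marked bit at $p$, and a separate block $h$ with its marked bit fixed to 0.

In both problems, each of the remaining $m=M-O(1)$ bits contributes its own value. The optimal bit at $p$ is 1 in the first problem and 0 in the second.

Trials of bit 0 have generating polynomial $A_0A_0'g^m$ in both problems. Trials of bit 1 have generating polynomials $A_1A_0'g^m$ and $A_1'A_0g^m$, respectively.

The squared Hellinger distance in Lemma 3 is subadditive over independent samples, and its square root bounds total variation. The procedure's inputs in the two problems are thus at total variation distance $O(\sqrt{Nm^{-d}})$. Success with probability $3/4$ on both requires distance at least $1/2$. Hence $N=\Omega(M^d)$.

*The extremal library.* Let $\nu=2R-1$ and

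$$Q_0=\sum_l\binom{\nu}{2l}z^l,\qquad Q_1=\sum_l\binom{\nu}{2l+1}z^l.$$

Both have degree $R-1$ and coefficient sum $2^{\nu-1}$. Their leading coefficients are $\nu$ and 1. From $Q_0\pm\sqrt z\,Q_1=(1\pm\sqrt z)^\nu$ we obtain $Q_0^2-zQ_1^2=(1-z)^\nu$.

Put $\lambda=2^{\nu+1}+\nu-1$, so that $\lambda\ge\nu^2$, and define

$$C_1=Q_0+zQ_1,\qquad C_0=Q_0+Q_1,$$

$$C_1'=(\lambda+z)Q_0-\nu zQ_1,\qquad C_0'=(\lambda+z)Q_1-\nu Q_0.$$

The terms of degree $R$ in $C_1'$ cancel. Adjacent nonzero binomial coefficients $\binom\nu l$ differ by a factor of at most $\nu$, so all four polynomials have nonnegative integer coefficients. We have $\deg C_1=R>\deg C_0$ and $\deg C_0'=R>\deg C_1'$.

The coefficients of $C_1$ and of $C_0$ sum to $2^\nu$. Those of $C_1'$ and of $C_0'$ sum to $2^{2\nu}$. We can therefore read each coefficient of $z^l$ as the number of settings of the unmarked bits that give reward $l$. This defines marked blocks on $2R$ and $4R-1$ bits with opposite optimal bits. Expanding gives

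$$C_1C_0'-C_1'C_0=-(\lambda+\nu+z)(1-z)^\nu,$$

so their signatures agree through order $2R-2$. ∎

For the next result, let $\mathrm{PAIR}(a,a')$ equal 1 at $00$, equal 2 at $11$, and equal 0 otherwise. Call a binary population *$\gamma$-masked* if we can couple a trial $r^0$ of bit 0, a trial $r^1$ of bit 1, and a fair bit $\xi$ independent of $r^1$, so that $r^0\ge r^1+\xi$ with probability at least $1-\gamma$.

**LEMMA 4.** *Let $f$ be separable. Suppose that the block of a binary population pays $\mathrm{PAIR}(a,a')$, where $a$ is that population's bit and $a'$ is determined by the other members of the block, with $P(a'=1)=q$. Then the population is $q$-masked.*

*Suppose also that $m$ other blocks are single bits, each paying its own value and equal to 1 with a probability in $[\sigma,1/2]$, where $\sigma>0$. If $q\le\sigma^2/20$, the population is $8e^{-m/8}$-masked.*

PROOF. For the first claim, use the same collaborators in both trials. Then $r^0=r^1+1$ whenever $a'=0$.

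For the second, let $W$ be the sum of the $m$ bits and let $\pi(s)=P(W=s)$. The number $\pi(s)$ is proportional to the $s$-th elementary symmetric polynomial in the odds of these bits, and each of the odds is at least $\sigma$. Hence $s\pi(s)\ge(m-s+1)\sigma\pi(s-1)$. It follows that $\pi(s-1)\le(3/\sigma)\pi(s)$ for all integers $s\le3m/4$.

Let $U=W+\mathrm{PAIR}(0,a')$ and $V=W+\mathrm{PAIR}(1,a')+\xi$. For these $s$,

$$\begin{aligned}P(U>s)-P(V>s)&=\frac{1-3q}2\,\pi(s)-q\,\pi(s-1)-\frac q2\,\pi(s-2)\\&\ge\pi(s)\Big(\frac{1-3q}2-\frac{3q}\sigma-\frac{9q}{2\sigma^2}\Big)\\&\ge\pi(s)(0.48-0.075-0.225)\ge0.\end{aligned}$$

Recouple $U$ and $V$ by applying their quantile functions to one uniform variable. Then $U\ge V$ whenever $V\le3m/4+1$. By Hoeffding's inequality, the exception has probability at most

$$P(W>3m/4-2)\le e^{2-m/8}\le8e^{-m/8},$$

where the bound is trivial for $m<8$.

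Finally, draw $(V-\xi,\xi)$ from its original conditional law given $V$, and add the same independent reward from the remaining blocks to both sides. ∎

**LEMMA 5.** *Suppose that rewards lie in $[0,M]$ and that a population is $\gamma$-masked. A monotone procedure ranks bit 0 strictly first with probability at least $1/2-N\gamma$. If $(M+1)N\gamma\le1/20$, each of the following ranks bit 0 strictly first with probability at least $1/5$:*

1. *any monotone procedure;*
2. *the maximum of the $N$ trials, with ties treated as in Equation 1;*
3. *the expected maximum of $N$ trials.*

PROOF. Apply the coupling independently to each entry of $\mathbf r^0$. This gives an independent copy $\tilde{\mathbf r}$ of $\mathbf r^1$, and fair bits $\xi_1,\dots,\xi_N$ independent of both lists. Except with probability $N\gamma$, we have $r^0_j\ge\tilde r_j+\xi_j$ for all $j$.

By symmetry, $\mathbb E\,\psi(\tilde{\mathbf r},\mathbf r^1)=1/2$. Monotonicity gives the first claim and case 1.

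With probability at least $1/2$, $\max\tilde{\mathbf r}\ge\max\mathbf r^1$. Given the two lists, the bit $\xi_j$ at the first maximal entry of $\tilde{\mathbf r}$ is 1 with probability $1/2$. So $P(\max\mathbf r^0>\max\mathbf r^1)\ge1/4-N\gamma$, which proves case 2.

The same bit gives $\mathbb E\max\mathbf r^0\ge\mathbb E\max\mathbf r^1+1/2-(M+1)N\gamma$, which proves case 3. ∎

**THEOREM 3.**

*(a) Let $\mathcal L$ consist of all functions of at most eight bits with values in $\{0,1,2\}$. Then $N(\mathcal L,M)=\Theta(M^3)$, but for $M\ge8$ a monotone procedure solves the ranking task only if $N\ge e^{(M-8)/8}/32$.*

*(b) Let $f$ be the sum of $\mathrm{PAIR}$ on $\lfloor M/3\rfloor$ disjoint pairs of bits, plus the number of ones among the remaining bits. Fix $H\ge2$, and draw the initial frequencies of bit 1 independently and uniformly from $[0,1]$. For any procedure in Lemma 5 and any $N\le\exp(M^{1/10})$, with probability $1-o(1)$ Algorithm 1 drives some pair to $00$, and so does not converge to the optimum.*

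PROOF. (a) The first claim is Theorem 2. For the second, take one block $\mathrm{PAIR}(a,a')$ in which $a'$ is the conjunction of seven bits, and let the other $M-8$ bits pay their own values. The optimal value of $a$ is 1. Lemma 4 applies with $\sigma=1/2$ and $q=1/128$. By Lemma 5, the error probability is at least $1/2-8Ne^{-(M-8)/8}$, and this must be at most $1/4$.

(b) Throughout, "frequency" means the frequency of bit 1, and $M$ is large. Put $\theta=M^{-1/10}$ and $T=\lfloor\log_H(1/(4\theta))\rfloor$. With probability $1-o(1)$, the initial state has both of the following:

- at least $M^{9/10}/4$ single bits with frequency in $[\theta,2\theta]$;
- at least $M\theta^4/2000$ pairs with both frequencies at most $\theta^2/20$.

Condition on such a state. By Equation 2, whatever the rankings, those single bits have frequencies in $[\theta^{H^t},1/2]$ after $t\le T$ generations.

Call one of those pairs *sinking* at time $t$ if both its populations ranked bit 0 strictly first in each of the first $t$ generations. Its frequencies are then at most

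$$(\theta^2/20)^{H^t}\le(\theta^{H^t})^2/20.$$

By Lemma 4, both its populations are $\gamma$-masked with $\gamma=8\exp(-M^{9/10}/32)$, and $(M+1)N\gamma\le1/20$. By Lemma 5, each sinking pair keeps sinking with conditional probability at least $1/25$, independently of the other pairs.

Since $2^T\le1/\theta$, we have $25^{-T}\ge\theta^5$. The number of sinking pairs at time $T$ therefore dominates a binomial variable with mean at least $M\theta^9/2000=M^{1/10}/2000$. With probability $1-o(1)$, at least one exists.

Because $H^T>M^{1/10}/(4H)$, both frequencies of such a pair are at most

$$\theta^{2H^T}\le\exp\Big(-\frac{M^{1/10}\ln M}{20H}\Big).\tag{6}$$

Define $K$ by $H^{-K}=1/(20(M+1)N)$, and put $w_0=\lceil M^{1/10}\rceil$. Then $K+2w_0=O(M^{1/10})$, so the bound in Equation 6 is below $H^{-(K+2w_0)}$.

Whenever both frequencies are at most $H^{-K}$, both populations are $H^{-K}$-masked, by the first claim of Lemma 4. Lemma 5 then allows us to apply Lemma 2 with bit 0 designated and $\delta=4/5$. The pair converges to $00$ except with probability $10(4/5)^{w_0}=o(1)$. ∎

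For the final result, write $Z_i(s)=\mathbb E\,e^{sr}$ for a trial $r$ of genotype $i$. Its cumulants $\kappa_l(i)$ are defined by $\ln Z_i(s)=\sum_l\kappa_l(i)s^l/l!$. The empirical cumulants $\hat\kappa_l(i)$ are those of the empirical distribution of the trials.

**LEMMA 6.** *For every $k$ and $\beta>0$ there is an $\omega>0$ with the following property. For every $k$-chain, state and population, and every $s$ in the rectangle*

$$\Omega=\{s:|\operatorname{Re}s|<2\beta,\ |\operatorname{Im}s|<\omega\},$$

*all the $Z_i(s)$ are nonzero and $|\arg(Z_i(s)/Z_j(s))|\le\pi/4$.*

PROOF. Put $\phi=\pi/8$, $\Gamma=e^{2\beta k}$ and $\omega=\sin\phi/(2\pi k\Gamma)$. Call a complex function on a finite set *narrow* if its values are nonzero and lie in a sector of angle $\phi$ at the origin.

We first show that if $m$ is narrow, $P$ is a probability vector and $h(v,w)\in[0,k]$, then

$$m'(v)=\sum_wP(w)\,e^{sh(v,w)}\,m(w)$$

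is narrow. Rotate $m$ so that its slopes $\operatorname{Im}m/\operatorname{Re}m$ lie in $[-a,a]$, with $a=\tan(\phi/2)$ and $\operatorname{Re}m>0$. Let $\tilde m$ be defined like $m'$, with $\operatorname{Re}s$ in place of $s$.

The slope of $\tilde m(v)$ is the average of the slopes of $m$ under probabilities proportional to $P(w)e^{h(v,w)\operatorname{Re}s}\operatorname{Re}m(w)$. For every $v$, these are at least $1/\Gamma$ times the probabilities proportional to $P(w)\operatorname{Re}m(w)$. The slopes of $\tilde m$ therefore lie in a subinterval of $[-a,a]$ that is shorter by $2a/\Gamma$. So the arguments of $\tilde m$ lie in an interval of length at most

$$\phi-\frac{2a}{\Gamma(1+a^2)}=\phi-\frac{\sin\phi}{\Gamma}.$$

Since $|m|\le2\operatorname{Re}m$, we have $|m'(v)-\tilde m(v)|\le2\omega k|\tilde m(v)|$. Thus $m'(v)\ne0$, and its argument differs from that of $\tilde m(v)$ by at most $\arcsin(2\omega k)\le\sin\phi/(2\Gamma)$. Hence $m'$ is narrow.

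Now cut the hidden order into consecutive cells of $k$ populations, the last possibly shorter, and append an empty cell. If $v_c$ is the joint genotype of cell $c$, then $f=\sum_ch_c(v_c,v_{c+1})$ with $h_c\in[0,k]$.

Starting from the constant function 1 at each end, sum out the cells one at a time, moving toward the cell of the given population. This gives

$$Z_i(s)=\sum_vP_i(v)\,m_-(v)\,m_+(v),$$

where $P_i$ is the distribution of that cell given $i$, and $m_-$ and $m_+$ are narrow and do not depend on $i$. All the products $m_-(v)m_+(v)$ are nonzero and lie in one sector of angle $\pi/4$. The same is therefore true of all the $Z_i(s)$. ∎

**LEMMA 7.** *For every $n$, $k$ and $\beta>0$ there are an integer $d$ and real constants $C,c_1,\dots,c_d$ with the following property. Define $u_i=\sum_{l\le d}c_l\hat\kappa_l(i)$. For every $k$-chain, state and population, and every $\epsilon\in(0,1]$, if $N\ge CM^d/\epsilon^2$, then with probability at least $1-\epsilon$,*

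$$\Big|u_i-u_j-\ln\frac{Z_i(\beta)}{Z_j(\beta)}\Big|\le1\quad\text{for all }i,j.$$

PROOF. By Lemma 6, the principal logarithm $\Lambda=\ln(Z_i/Z_j)$ is analytic on $\Omega$, with $\Lambda(0)=0$ and $|\operatorname{Im}\Lambda|\le\pi/4$.

Let $\Phi$ be the conformal map from the unit disc onto $\Omega$ with $\Phi(0)=0$ and $\Phi'(0)>0$. By symmetry, $\Phi$ has real coefficients and $v_0=\Phi^{-1}(\beta)$ is real. Write $\Lambda(\Phi(v))=\sum_{l\ge1}a_lv^l$. Taking Fourier coefficients of the imaginary part on circles of radius tending to one gives $|a_l|\le\pi/2$.

Choose $d\ge1$ so that $\frac\pi2\sum_{l>d}|v_0|^l\le1/2$. Then $\Lambda(\beta)$ is within $1/2$ of

$$\sum_{l\le d}a_lv_0^l=\sum_{l\le d}c_l\big(\kappa_l(i)-\kappa_l(j)\big).\tag{7}$$

Constants $c_l$ with this property exist because $\Phi(0)=0$ makes $a_l$ a fixed linear combination of the first $l$ Taylor coefficients of $\Lambda$. They depend only on $k$ and $\beta$.

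Since $\Lambda(s)=\ln\rho_{ij}(e^s)$, the right side of Equation 7 is a fixed polynomial in the coefficients of $\rho_{ij}$ through order $d$. The difference $u_i-u_j$ is the same polynomial in the coefficients of $\hat\rho_{ij}$.

Those coefficients of $\rho_{ij}$ are in turn fixed polynomials in $a_1,\dots,a_d$, so they are bounded in terms of $k$ and $\beta$. By uniform continuity, there is a $\delta\in(0,1]$, depending only on $k$ and $\beta$, such that $|\hat\rho_{ij}-\rho_{ij}|_d\le\delta$ puts $u_i-u_j$ within $1/2$ of Equation 7.

Each population occurs in at most $k$ terms of the chain, so Lemma 1 applies with $R=k$. ∎

**THEOREM 4.** *Fix $n$, $k$ and $\zeta>0$. There are a linear combination of empirical cumulants and an $N$ polynomial in $M$ and $1/\epsilon$ such that, with this combination as fitness, each of the following holds with probability at least $1-\epsilon$. Both algorithms start from uniform populations.*

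*(a) Let $f$ be a $k$-chain. Visit the populations once, in any order, evaluating each and replacing it by a fittest genotype before moving on. The resulting team has reward at least $\max f-\zeta M$.*

*(b) Let $f$ be separable of order $k$, with block values in $[0,1]$ and an optimum that exceeds every other team by at least $\zeta$. Then Algorithm 1, with any fixed $H\ge2$, converges to the optimum.*

PROOF. Assume $\epsilon\le1/2$, and use the fitness of Lemma 7 with $\beta=(2+k\ln n)/\zeta$.

(a) Apply Lemma 7 with failure probability $\epsilon/M$ at each visit, and suppose that no visit fails. Let $Z=\mathbb E\,e^{\beta f}$ under the current state. Initially $\ln Z\ge\beta\max f-M\ln n$.

At a visit to population $p$, we have $Z=\sum_ix_p(i)Z_i(\beta)\le\max_iZ_i(\beta)$. The chosen genotype $j$ satisfies $\ln Z_j(\beta)\ge\max_i\ln Z_i(\beta)-1$. So each visit lowers $\ln Z$ by at most one. At the end, $\ln Z$ is $\beta$ times the reward of the chosen team. That reward is at least

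$$\max f-M(1+\ln n)/\beta\ge\max f-\zeta M.$$

(b) Listing the blocks consecutively shows that $f$ is a $k$-chain. Put $\eta=n^{-k}$. In an $\eta$-good state, the other blocks cancel from $Z_*(\beta)/Z_j(\beta)$, and this ratio is at least $\eta e^{\beta\zeta}=e^2$ for every suboptimal genotype $j$. The conclusion of Lemma 7 therefore ranks the optimal genotype strictly first.

Apply that lemma with failure probability $\epsilon/(M(T+2))$, where $T$ is as in Theorem 1. The paragraph "The run" in the proof of Theorem 1 then applies unchanged. ∎
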